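\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathrsfs}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathscr X}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title[Recursive minimax estimation with unbounded faults]
{Recursive minimax estimation for noncausal descriptor systems with unbounded faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend Zhuk's minimax recursive estimator for linear time-varying descriptor
systems to disturbances that consist of a noise of energy at most $1$ and of $s$
faults of arbitrary size, which occur at unknown times in the dynamics or in the
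measurements. We construct a deterministic filter whose output lies, at every time,
between the exact a-posteriori sets for the energy levels $1$ and $1+\eps$.
For a known model with $n$ states it retains $O(s\eps^{-2}+n\log\log(4s/\eps))$
numbers from the measurements, whatever the horizon and the matrices of the system.
The dependence on $s$ and $\eps$ is optimal: in fixed dimension, for bounded
measurements and a long horizon $N$, the necessary and sufficient memory is
$\Theta(s\eps^{-2}\log N)$ bits. For every regular time-invariant system with sensor
faults we also obtain the same accuracy in constant time per step.
\end{abstract}

\maketitle

\section{Introduction}

Descriptor equations model processes in which dynamics is combined with algebraic
constraints or with unknown inputs~\cite{dai}. The data from such a process usually
contain errors of two kinds. There is a small noise at every step, and there are rare
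gross errors, such as a false sensor reading or a jump of the state. One gross error
is enough to invalidate a guarantee that rests on an energy bound alone.

Without gross errors the estimation problem is well understood. Recursive
set-membership estimation under an energy constraint goes back to~\cite{br}, and
Kalman filters for descriptor systems were derived in~\cite{nikh,ishi}.
In~\cite{zhuk07,zhuk10} Zhuk solved the minimax problem with no assumption on the
matrices of the system. By his theorem the set of states consistent with the data is a
possibly degenerate ellipsoid
\begin{equation}\label{eq:zhuk}
\{x:(Q_Nx,x)-2(r_N,x)+\alpha_N\le1\},
\end{equation}
whose parameters obey explicit recursions. The matrix $Q_N$ depends only on the
model. Thus $n+1$ numbers $(r_N,\alpha_N)$ replace the whole history of measurements.

If $s$ gross errors are allowed, the same theorem can be applied to each guess of their
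positions, but this takes on the order of $N^s$ filters. A growing bank of filters
appears already in the jump detector of~\cite{wj}, and the usual remedy is to look at a
sliding window. In~\cite{jaulin,rohou} relaxed intersections over a window give outer
bounds for the state. Moving horizon estimators that tolerate outliers are analysed
in~\cite{aa,yao}. The ellipsoidal filter of~\cite{zou} assumes that the outliers are
large and well separated in time. The estimators of~\cite{kircher} process the whole
batch of data. In a Gaussian setting, \cite{sm} treats rare contamination, and
\cite{ckmy} treats adversarial values at random times for uniformly stable observable
systems. Several of these works allow a positive rate of outliers, which we do not. On
the other hand, as far as we know, no filter with memory independent of the horizon has
been shown to approximate the exact a-posteriori set, or the minimax error, of a general
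system with faults.

In this paper we give such a filter (Theorem~\ref{t:main}). As in~\cite{zhuk07}, the
matrices may be rectangular and may vary arbitrarily in time, and no regularity,
stability or observability is assumed. The faults may enter both the dynamics and the
measurements, and they may be large or small, isolated or consecutive. Zhuk's
estimator is recovered exactly as the fault-free term. We then show that the memory has
the optimal dependence on the number of faults and on the accuracy, and that an exact
filter needs memory linear in the horizon (Theorem~\ref{t:bits}). These two theorems
concern memory and not running time. Under a further condition, which holds for all
regular time-invariant systems with sensor faults, we bound the running time as well
(Theorem~\ref{t:bank}).

Several ideas are borrowed. Cutting a signal into pieces of small fitting cost, so that
a few breakpoints can spoil only a few pieces, is the method used for $k$-segmentation
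in~\cite{rosman}, which is the closest earlier work in technique. We also use the
merge-and-reduce scheme~\cite{bs} and an energy increment argument in the style
of~\cite{fk}. Keeping only the observations of high leverage is known in static
regression with outliers, see~\cite{ilww}. What we add is a summary of a time interval
that is valid for arbitrary descriptor dynamics, and a merging rule that is driven by the
fitting cost instead of the elapsed time. Under this rule both the errors and the sizes
of the summaries form convergent series.

\section{Minimax estimation problem}\label{s:mnmx}

Let $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^p$ satisfy
\begin{align}
F_kx_k-C_{k-1}x_{k-1}&=f_{k-1}+G_kv_k,\label{eq:state}\\
y_k&=H_kx_k+g_k+D_kv_k,\qquad k=0,1,\dots\label{eq:obs}
\end{align}
Here $F_k,C_k$ are $m\times n$ matrices and $C_{-1}=0$, so that $f_{-1}$ is the
uncertain initial condition and $x_{-1}$ is a dummy variable. The vector
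$v_k\in\mathbb R^d$ contains the faults, and the known matrices $G_k,D_k$ describe how
they act. An \emph{index} is the position of a scalar entry of $v=(v_0,v_1,\dots)$. We
write $\supp v$ for the set of indices of the nonzero entries and $|v|_0$ for their
number. The identity matrix is $E$, and $Q^+$ is the pseudoinverse of $Q$.

Given positive definite weights $S_k,R_k$, consider the constraint
\begin{equation}\label{eq:cnstr}
\sum_{k=0}^N\bigl[(S_{k-1}f_{k-1},f_{k-1})+(R_kg_k,g_k)\bigr]\le\gamma,
\qquad |(v_0,\dots,v_N)|_0\le s .
\end{equation}
We call the sum the \emph{energy}. The true disturbances satisfy~\eqref{eq:cnstr} with
$\gamma=1$. The problem of~\cite{zhuk07} is the case $s=0$.

\begin{defn}
The \emph{a-posteriori set} $\X_N(\gamma)$ consists of the endpoints $x_N$ of all
solutions of \eqref{eq:state}--\eqref{eq:cnstr} with the given $y_0,\dots,y_N$. The
measurements are \emph{admissible} if $\X_N(1)\ne\emptyset$. The \emph{minimax
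a-posteriori error} in the direction $\ell$ is
$$
\hat\sigma_\gamma(\ell,N)=\inf_{e\in\mathbb R}\ \sup_{x\in\X_N(\gamma)}|(\ell,x)-e| .
$$
The \emph{memory} of a filter is the information about the past measurements that it
carries from one step to the next. The model, that is, the sequence of matrices and
weights, is known to the filter and is not counted unless we say otherwise.
\end{defn}

We now define the objects that the filter stores. For an interval of times $I=[i,j]$ let
$X=(x_{i-1},\dots,x_j)$ and $v=(v_i,\dots,v_j)$. Let $\mathbb A_IX$, $\mathbb U_Iv$ and
$b_I$ be the vectors whose blocks, for $k\in I$, are respectively
$$
\begin{bmatrix}S_{k-1}^{1/2}(F_kx_k-C_{k-1}x_{k-1})\\R_k^{1/2}H_kx_k\end{bmatrix},\qquad
U_kv_k=\begin{bmatrix}-S_{k-1}^{1/2}G_k\\R_k^{1/2}D_k\end{bmatrix}v_k,\qquad
b_k=\begin{bmatrix}0\\R_k^{1/2}y_k\end{bmatrix}.
$$
The energy spent on $I$ equals $\|b_I-\mathbb A_IX-\mathbb U_Iv\|^2$. For any vector $c$
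of the size of $b_I$ put
$$
J_I[c](\xi,\eta,v)=\min\{\|c-\mathbb A_IX-\mathbb U_Iv\|^2:\ x_{i-1}=\xi,\ x_j=\eta\}.
$$
A \emph{cost} on $I$ is a function $\alpha+J_I[c]$ with a constant $\alpha\ge0$. The true
cost is $J_I=J_I[b_I]$. The quadratic form $J_I^0=J_I[0]$ depends only on the model.
Costs on adjacent intervals are joined by Bellman's rule
$$
(\Phi\circ\Phi')(\xi,\eta,v,v')=\min_\zeta\{\Phi(\xi,\zeta,v)+\Phi'(\zeta,\eta,v')\}.
$$

For a cost $\Phi$ on $I$ and a set $Z$ of indices in $I$ let
$$
M_\Phi(Z)=\min\{\Phi(\xi,\eta,v):\ \xi,\eta\in\mathbb R^n,\ \supp v\subset Z\}.
$$
Choose any minimizer $(\bar\xi,\bar\eta,\bar v)$ and define
\begin{equation}\label{eq:record}
\Phi^Z(\xi,\eta,v)=M_\Phi(Z)+J_I^0(\xi-\bar\xi,\eta-\bar\eta,v-\bar v).
\end{equation}
We call $\Phi^Z$ a \emph{record}. It is again a cost. It is specified by at most
$2n+3+2|Z|$ numbers: the ends of $I$, the value $M_\Phi(Z)$, the vectors
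$\bar\xi,\bar\eta$, and the nonzero entries of $\bar v$ with their indices.

From now on $s\ge1$, $0<\eps\le1$, and
$$
\theta=\frac\eps{410},\qquad\delta=\frac{\theta^2}s,\qquad
\mu(\Phi)=\frac14\min_{|T|\le s}\Bigl\{M_\Phi(T)+\frac{|T|}s\Bigr\}.
$$
We have not tried to optimize the constants. The filter keeps a list of costs on
consecutive intervals, followed by at most one \emph{open record} $\Omega$. Initially it
has neither. When $y_k$ arrives, it does the following.
\begin{itemize}
\item[(A)] Form $\Psi=\Omega\circ J_{[k,k]}$, or $\Psi=J_{[k,k]}$ if there is no open
record. If $M_\Psi(\emptyset)\le\delta$, then $\Psi^\emptyset$ is the new open record.
Otherwise $\Psi$ is declared \emph{closed}, and no record remains open.
\end{itemize}
The \emph{basic filter} appends a closed $\Psi$ to the list, storing it as the pair
$(\Omega,y_k)$. The list of the \emph{compressed filter} consists of records with
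positive weights, and a closed $\Psi$ is treated as follows.
\begin{itemize}
\item[(B)] Put $\Phi=\Psi$ and $w=\mu(\Psi)$. While the list is not empty and its last
record $\Phi_*$ has a weight $w_*$ with $w_*^{5/4}\le2w$, remove $\Phi_*$ from the list,
replace $\Phi$ by $\Phi_*\circ\Phi$, and then replace $w$ by $\max\{w+w_*,\mu(\Phi)\}$.
\item[(C)] Choose a set $Z$ that minimizes $M_\Phi(Z)+\delta w^{3/4}|Z|$, and append
$\Phi^Z$ to the list with the weight $w$.
\end{itemize}

For either filter, the stored intervals after step $N$ form a partition of $[0,N]$. Let
$\hat J_N(x,v)$ be the result of joining the stored costs, evaluated at $(0,x,v)$. For a
set $T$ of indices define the symmetric matrix $Q_T$, the vector $r_T$ and the number
$\alpha_T$ by
\begin{equation}\label{eq:QT}
\min_{\supp v\subset T}\hat J_N(x,v)=(Q_Tx,x)-2(r_T,x)+\alpha_T,
\end{equation}
and put
$$
\hat x_T=Q_T^+r_T,\qquad\beta_T=2e^{\eps/5}-1-\alpha_T+(Q_T^+r_T,r_T),\qquad
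\mathcal A_N=\{T:|T|\le s,\ \beta_T\ge0\}.
$$
All these quantities are determined by the memory and the model. Our main result is the
following.

\begin{thm}[minimax recursive estimation with faults]\label{t:main}
For every system \eqref{eq:state}--\eqref{eq:obs}, every $N$ and all admissible
measurements, the memory of the compressed filter consists of
\begin{equation}\label{eq:memory}
O\Bigl(\frac s{\eps^2}+n\log\log\frac{4s}\eps\Bigr)
\end{equation}
numbers, and that of the basic filter of $O((n+p)s\eps^{-2})$ numbers, with absolute
constants. For either filter the set
$$
\hat\X_N=\bigcup_{T\in\mathcal A_N}\{x:(Q_T(x-\hat x_T),x-\hat x_T)\le\beta_T\}
$$
satisfies
\begin{equation}\label{eq:sandwich}
\X_N(1)\subset\hat\X_N\subset\X_N(1+\eps).
\end{equation}
The condition
\begin{equation}\label{eq:finite}
Q_T^+Q_T\ell=\ell\quad\text{for all }T\in\mathcal A_N
\end{equation}
is sufficient for $\hat\sigma_1(\ell,N)<\infty$ and necessary for
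$\hat\sigma_{1+\eps}(\ell,N)<\infty$. When it holds, put
$$
e_\pm=\pm\max_{T\in\mathcal A_N}
\bigl\{\pm(\ell,\hat x_T)+\beta_T^{1/2}(Q_T^+\ell,\ell)^{1/2}\bigr\},
\qquad\hat e=\frac{e_++e_-}2 .
$$
Then
\begin{equation}\label{eq:err}
\hat\sigma_1(\ell,N)\le\sup_{x\in\X_N(1)}|(\ell,x)-\hat e|
\le\frac{e_+-e_-}2\le\hat\sigma_{1+\eps}(\ell,N).
\end{equation}
\end{thm}

\begin{cor}[Zhuk's estimator]\label{c:zhuk}
For $T=\emptyset$ the function~\eqref{eq:QT} is exactly the least energy of a fault-free
trajectory that ends at $x$. Hence $(Q_\emptyset,r_\emptyset,\alpha_\emptyset)$ is the
triple $(Q_N,r_N,\alpha_N)$ of~\eqref{eq:zhuk}.
\end{cor}

Let $\sigma^*(\ell,N)$ be the supremum of $\hat\sigma_1(\ell,N)$ over all admissible
measurements. This is the least worst-case error of any estimator, linear or not, that
has access to the whole history.

\begin{cor}[worst-case error]\label{c:worst}
If $\sigma^*(\ell,N)<\infty$, then~\eqref{eq:finite} holds for all admissible
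measurements, and the error of $\hat e$ is at most $\sqrt{1+\eps}\,\sigma^*(\ell,N)$. The
matrices $Q_T$ depend only on the model, and if $Q_T^+Q_T\ell=\ell$ whenever $|T|\le2s$,
then $\sigma^*(\ell,N)\le\max_{|T|\le2s}(Q_T^+\ell,\ell)^{1/2}$.
\end{cor}

Theorem~\ref{t:main} counts real numbers. In order to compare it with a lower bound that
is valid for all filters, we now count bits. The arithmetic inside one step remains
exact.

\begin{thm}[optimal memory]\label{t:bits}
\textup{(a)} The memory of the basic filter after step $N$ can be rounded to
$$
O\bigl((n+p)s\eps^{-2}\log\Gamma\bigr)\ \text{bits},\qquad
\Gamma=(N+2)(n+p)(1+\|b_{[0,N]}\|)s/\eps,
$$
at every $N$, in such a way that the assertions
\eqref{eq:sandwich}--\eqref{eq:err} remain true.

\textup{(b)} Let $\eps\le1/3$ and $N=sL$, where $L\ge\eps^{-2}$ is an integer. There are a
system with $n=m=4$, $p=d=2$ and a direction $\ell$ with the following property. Suppose
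that a deterministic filter returns, for all admissible $y_0,\dots,y_N$, a number $e$ with
\begin{equation}\label{eq:task}
\sup_{x\in\X_N(1)}|(\ell,x)-e|\le\hat\sigma_{1+\eps}(\ell,N).
\end{equation}
Then its memory after step $N-1$ needs at least
$$
\frac s{32\eps^2}\log_2\frac{2\eps^2N}s
$$
bits, already for admissible measurements with $\|b_{[0,N-1]}\|\le1$.
\end{thm}

For these dimensions and measurements, and for $N\ge(s/\eps^2)^2$, both bounds are
$\Theta(s\eps^{-2}\log N)$. An exact minimax estimator satisfies~\eqref{eq:task} for
every $\eps$. Taking $L\ge9$ and $\eps=L^{-1/2}$, we see that it may need $N/32$ bits, even
for $s=1$. So the slack $\eps$ cannot be removed. We do not know whether the factor
$\log\log(4s/\eps)$ in~\eqref{eq:memory} is necessary.

\begin{rem}
The proof of Theorem~\ref{t:main} approximates the cost jointly in $x$ and $v$,
see~\eqref{eq:ratio}. Hence~\eqref{eq:sandwich} also holds for the sets of consistent
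pairs $(x_N,v)$. The same memory can therefore be used to locate the faults, and any
restriction on their signs, sizes or times may be imposed afterwards.
\end{rem}

\begin{rem}
Step (A) uses only the values of the costs at $v=0$. If the $2n\times2n$ matrix of
$J_I^0(\cdot,\cdot,0)$ is carried along with the open record, then an update of the basic
filter minimizes a quadratic function of $3n$ variables and takes $O((n+m+p)^3)$
operations. In contrast, steps (B) and (C) and the evaluation of $\hat\X_N$ read the past
matrices and search over sets of indices. Their running time grows with $N$.
\end{rem}

Access to the past matrices cannot be avoided in general, as Section~\ref{s:ex} shows. It
can be avoided if a large fault cannot be hidden by a small noise. After rescaling $v_k$
we may assume that $\|U_k\|\le1$ for all $k$. Suppose that, for a known $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
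\|v\|^2\le\kappa\,J^0_{[0,N]}(0,0,v)\qquad\text{for all $N$ and all $v$ with }|v|_0\le s .
\end{equation}

\begin{thm}[bounded bank of estimators]\label{t:bank}
Assume~\eqref{eq:kappa} and put $B=2(n+1)\kappa s/\eps$. There is a filter that reads
each matrix and each measurement only at its own step, stores $O(B^{2s})$ numbers in all,
and returns at every time a union $\hat\X_N$ of at most $2B^s$ possibly degenerate
ellipsoids which satisfies~\eqref{eq:sandwich}. The number of operations per step is
polynomial in $B^s,m,p,d$.
\end{thm}

\begin{cor}[time-invariant systems]\label{c:lti}
Let the matrices and weights be constant, apart from $C_{-1}$ and $S_{-1}$. Suppose that
$m=n$, $\det(\lambda F-C)\not\equiv0$, $G=0$ and $D$ is injective.
Then~\eqref{eq:kappa} holds for some $\kappa$. Hence~\eqref{eq:sandwich} is achieved with
total memory and time per step independent of $N$, without any assumption of stability or
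detectability.
\end{cor}

\section{Example}\label{s:ex}

We first describe the system used in Theorem~\ref{t:bits}(b). Let $N=sL$ and let $\Lambda$
be a large number. Put $F_0=\diag(1,1,1,0)$, $F_{k+1}=C_k=E$ for $k\ge0$, and
$S_k=\Lambda E$ for all $k$. We divide the times $k<N$ into $s$ phases by writing
$k=jL+i$ with $0\le j<s$, $0\le i<L$, and we set
$$
G_k=\begin{bmatrix}1&1\\iL^j&iL^j\\1&0\\0&0\end{bmatrix},\qquad
D_k=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
R_k=\begin{bmatrix}1&0\\0&\Lambda\end{bmatrix}.
$$
Let $H_k=0$ for $i<L-1$. Finally, let $G_N=0$, $D_N=0$, $R_N=\Lambda E$ and
$$
H_{jL+L-1}=\begin{bmatrix}0&0&0&0\\1&0&0&-(j+1)\end{bmatrix},\qquad
H_N=\begin{bmatrix}0&1&0&0\\0&0&0&1\end{bmatrix}.
$$
We estimate the third coordinate $x_N^{(3)}$. A fault in the first entry of $v_k$ will be
called \emph{visible}, and a fault in the second entry \emph{hidden}.

Fix numbers $h,u>0$, a set $W\subset\{0,\dots,N-1\}$, and one time $k_j=jL+i_j$ in each
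phase. Consider the measurements
\begin{equation}\label{eq:data}
y_k=\begin{cases}(h,0),&k\in W,\\(0,0),&k\notin W,\ k<N,\end{cases}\qquad
y_N=\Bigl(u\sum_ji_jL^j,\ u\Bigr).
\end{equation}
Take $x_k^{(4)}\equiv u$ and put a fault of size $u$ at each $k_j$. Then all the noise
entries of weight $\Lambda$ can be taken to be zero. If all these faults are hidden, then
$x_N^{(3)}=0$ and the energy is $|W|h^2$. If all are visible, then $x_N^{(3)}=su$ and the
energy is
\begin{equation}\label{eq:visible}
|W|h^2+su^2-2uh\,\#\{j:k_j\in W\}.
\end{equation}
Thus the last measurement selects the times $k_j$, and the size of the a-posteriori set
depends on how many of them belong to $W$. The filter has to remember $W$ before it
learns the times $k_j$. The appendix turns this into a lower bound.

A simpler system shows that Theorem~\ref{t:bank} fails without an assumption such
as~\eqref{eq:kappa}. Let $s=d=1$, $n=3$, $F_k=C_k=E$ and $D_k=0$ for $k\ge0$, and let all
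weights be $\Lambda E$. For $k<N$ put $H_k=0$, $y_k=0$ and $G_k=(1,k,c_k)^\top$ with
arbitrary $c_k\in\{0,1\}$. Let $G_N=0$, $H_Nx=(x^{(1)},x^{(2)})$ and $y_N=(1,i)$, where
$0\le i<N$ is an integer. As $\Lambda\to\infty$, the noise in a solution of energy at most
$2$ tends to zero uniformly. The first entry of $y_N$ then forces a fault of size
$1+o(1)$, and the second forces it to occur at time $i$. So $x^{(3)}=c_i+o(1)$ on
$\X_N(2)$, and any estimate satisfying~\eqref{eq:task} for the third coordinate reveals
$c_i$. A filter that cannot read the past matrices again must therefore store $N$ bits.

\appendix
\section{Proofs}

We begin with the structure of costs. Write $z=(\xi,\eta,v)$ and
$\mathbb Bz=\mathbb A_I(\xi,0,\dots,0,\eta)+\mathbb U_Iv$. Let $\Pi$ be the orthogonal
projector onto the complement of $\{\mathbb A_IX:x_{i-1}=x_j=0\}$. Then
\begin{equation}\label{eq:proj}
J_I[c](z)=\|\Pi(c-\mathbb Bz)\|^2 .
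\end{equation}
Hence every cost is a nonnegative quadratic polynomial whose part of degree two is
$J_I^0$. In particular all the minima in Section~\ref{s:mnmx} are attained. A record is a
cost, because $J_I^0(z-\bar z)=J_I[\mathbb B\bar z](z)$. For adjacent intervals we have
$$
(\alpha+J_I[c])\circ(\alpha'+J_{I'}[c'])=\alpha+\alpha'+J_{I\cup I'}[(c,c')].
$$
So joining is associative, it produces costs, and $J_I\circ J_{I'}=J_{I\cup I'}$. We write
$J_N(x,v)=J_{[0,N]}(0,x,v)$, so that
\begin{equation}\label{eq:XJ}
\X_N(\gamma)=\{x:\ J_N(x,v)\le\gamma\text{ for some $v$ with }|v|_0\le s\}.
\end{equation}

\begin{lem}\label{l:reduce}
Let $\Phi$ be a cost, $z=(\xi,\eta,v)$ and $T=\supp v$. Then
$$
|\Phi(z)-\Phi^Z(z)|\le2\bigl(M_\Phi(Z)-M_\Phi(Z\cup T)\bigr)^{1/2}\,\Phi^Z(z)^{1/2}.
$$
In particular $\Phi^Z=\Phi$ at $v=0$.
\end{lem}

\begin{proof}
Let $\bar z$ be the minimizer used in~\eqref{eq:record}, and let $a=J_I^0(z-\bar z)$. For
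some number $\lambda$ and all real $t$ we have
$$
\Phi(\bar z+t(z-\bar z))=M_\Phi(Z)+2t\lambda+t^2a .
$$
On this line the faults are supported in $Z\cup T$. So the polynomial on the right is
at least $M_\Phi(Z\cup T)$ for all $t$, which gives
$\lambda^2\le a\,(M_\Phi(Z)-M_\Phi(Z\cup T))$. It remains to note that
$\Phi(z)-\Phi^Z(z)=2\lambda$ and $a\le\Phi^Z(z)$.
\end{proof}

Put $\pi=\pi(v)=|v|_0/s$. We say that a cost $\Phi$ on $I$ has \emph{accuracy} $\Theta$ if
$$
e^{-\Theta}(J_I+\pi)\le\Phi+\pi\le e^\Theta(J_I+\pi)
\qquad\text{for all }\xi,\eta\text{ and }|v|_0\le s .
$$

\begin{lem}\label{l:acc}
\textup{(i)} If two costs on adjacent intervals have accuracy $\Theta$, then so has the
result of joining them.

\textup{(ii)} Let $\Phi$ have accuracy $\Theta$, let $0\le t\le1/2$, and suppose that
$M_\Phi(Z)-M_\Phi(Z\cup T)\le t^2|T|/s$ for all $T$. Then $\Phi^Z$ has accuracy
$\Theta+2t$.
\end{lem}

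\begin{proof}
(i) The penalty $\pi$ is additive. Add the inequalities for the two intervals and
minimize over the common endpoint.

(ii) Lemma~\ref{l:reduce} gives
$|\Phi-\Phi^Z|\le2t(\pi\Phi^Z)^{1/2}\le t(\Phi^Z+\pi)$. Hence $\Phi+\pi$ lies between
$(1-t)(\Phi^Z+\pi)$ and $(1+t)(\Phi^Z+\pi)$. Now use $e^{-2t}\le1-t$ and $1+t\le e^{2t}$.
\end{proof}

The open record is updated an unbounded number of times. The next lemma shows that these
updates accumulate no error.

\begin{lem}\label{l:open}
An open record on $I$ is of the form $J_I^\emptyset$. Every open record and every closed
cost has accuracy $2\theta$ and equals the true cost at $v=0$. For admissible
measurements at most $s+1/\delta$ costs are closed.
\end{lem}

\begin{proof}
We use induction on $k$. The cost $\Psi$ in (A) is formed from the true cost
$J_{[k,k]}$ and the previous open record, if there is one. So it equals the true cost
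$J_I$ at $v=0$, and it has accuracy $2\theta$ by Lemma~\ref{l:acc}(i). The minimizers and
the minimum that define $\Psi^\emptyset$ depend only on the values at $v=0$. Hence
$\Psi^\emptyset$ is a record $J_I^\emptyset$. If it becomes the open record, then
$M_{J_I}(\emptyset)\le\delta$, and so
$M_{J_I}(\emptyset)-M_{J_I}(T)\le\delta|T|=\theta^2|T|/s$ for all $T$. We apply
Lemma~\ref{l:acc}(ii) to $J_I$, which has accuracy $0$, and find that the new open record
has accuracy $2\theta$.

Fix a solution of \eqref{eq:state}--\eqref{eq:cnstr} with $\gamma=1$. The interval $I$ of
a closed cost has $M_{J_I}(\emptyset)>\delta$. So either it contains a fault of this
solution, or the solution spends energy greater than $\delta$ on it. These intervals are
disjoint, and the bound follows.
\end{proof}

\begin{lem}\label{l:list}
For admissible measurements, every record $\Phi^Z$ in the list of the compressed filter,
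with interval $I$ and weight $w$, has the following properties:
\begin{itemize}
\item[(i)] $\delta/4\le w\le2\mu(J_I)\le1$;
\item[(ii)] it has accuracy $2\theta+80\theta w^{1/8}$, and hence accuracy $\eps/5$;
\item[(iii)] $|Z|\le4w^{1/4}/\delta$.
\end{itemize}
\end{lem}

\begin{proof}
Note that $4\mu(\Phi)$ is the minimum of $\Phi+\pi$ over all $\xi,\eta$ and $|v|_0\le s$.
Three facts follow. First, $\mu(J_I)\le1/2$ by admissibility. Second,
$\mu(J_I)+\mu(J_{I'})\le\mu(J_{I\cup I'})$ for adjacent intervals, since a trajectory on
the union can be restricted to the parts. Third, a cost $\Phi$ on $I$ of accuracy
$\eps/5$ has $\mu(\Phi)\le2\mu(J_I)$.

Assume that the records in the list satisfy (i)--(iii), and that a closed cost $\Psi$
arrives. By Lemmas~\ref{l:acc}(i) and~\ref{l:open}, every cost $\Phi$ formed in (B) has
accuracy $\eps/5$. The second and third facts then show that $w\le2\mu(J_I)$ holds for
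the current interval $I$ at the start of (B) and after each pass of the loop. Also
$w\ge\mu(\Psi)\ge\delta/4$, because $M_\Psi(\emptyset)>\delta$ and $1/s\ge\delta$. This
proves (i).

From now on let $\Phi$ and $w$ be the values at the end of (B). If a record of weight
$w_*$ was removed, then the test in (B) gives $w-w_*\ge w_*^{5/4}/2$. This implies
$$
w-w_*\ge w^{5/4}/5 .
$$
Indeed, if $w_*\le w/2$, then $w-w_*\ge w/2\ge w^{5/4}/2$. If $w_*>w/2$, then
$w-w_*\ge2^{-9/4}w^{5/4}$, and $2^{9/4}<5$. By concavity,
$$
w^{1/8}-w_*^{1/8}\ge\frac{w-w_*}{8w^{7/8}}\ge\frac{w^{3/8}}{40}.
$$
So every removed record has accuracy
$$
\Theta=2\theta+80\theta w^{1/8}-2\theta w^{3/8}.
$$
The same is true for $\Psi$, since $\Theta\ge2\theta$. By Lemma~\ref{l:acc}(i), $\Phi$ has
accuracy $\Theta$. Comparing $Z$ with $Z\cup T$ in (C), we get
$$
M_\Phi(Z)-M_\Phi(Z\cup T)\le\delta w^{3/4}|T|=(\theta w^{3/8})^2|T|/s .
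$$
Lemma~\ref{l:acc}(ii) with $t=\theta w^{3/8}$ now gives (ii), as $82\theta=\eps/5$.

Finally, we compare $Z$ with the set that attains the minimum in the definition of
$\mu(\Phi)$. Since $\delta w^{3/4}\le1/s$, we obtain
$\delta w^{3/4}|Z|\le4\mu(\Phi)\le4w$. This is (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The memory bound for the basic filter follows from Lemma~\ref{l:open}. For the compressed
filter let $w_1,\dots,w_h$ be the weights in the list, the oldest first. The stopping rule
in (B) gives $w_{j+1}<w_j^{5/4}/2$. So the numbers $a_j=\log_2(1/w_j)$ satisfy $a_1\ge0$
and $a_{j+1}>1+\frac54a_j$. It follows that $a_j\ge j-1$, and that $a_j\ge(5/4)^{j-2}$ for
$j\ge2$. By Lemma~\ref{l:list}(i),
$$
h\le2+\log_{5/4}\log_2(4/\delta).
$$
By Lemma~\ref{l:list}(iii), the total size of the sets $Z$ is at most
$\frac4\delta\sum_{j\ge0}2^{-j/4}<26/\delta$. There are at most $h+1$ records, and each
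takes at most $2n+4+2|Z|$ numbers together with its weight. This
proves~\eqref{eq:memory}.

By Lemmas~\ref{l:acc}(i), \ref{l:open} and~\ref{l:list}, joining the stored costs gives a
cost of accuracy $\eps/5$. Since $\pi\le1$, it follows that
\begin{equation}\label{eq:ratio}
e^{-\eps/5}\le\frac{\hat J_N(x,v)+1}{J_N(x,v)+1}\le e^{\eps/5}
\qquad\text{for all $x$ and }|v|_0\le s .
\end{equation}
Put $\gamma_0=2e^{\eps/5}-1$. If $J_N\le1$, then $\hat J_N\le\gamma_0$. If
$\hat J_N\le\gamma_0$, then $J_N\le2e^{2\eps/5}-1\le1+\eps$, by convexity in $\eps$ and the
inequality $e^{2/5}<3/2$.

The function~\eqref{eq:QT} is nonnegative, so $Q_T\ge0$ and $r_T$ lies in the range of
$Q_T$. Therefore it equals
$$
(Q_T(x-\hat x_T),x-\hat x_T)+\gamma_0-\beta_T .
$$
Thus $\hat\X_N$ is the set of all $x$ such that $\hat J_N(x,v)\le\gamma_0$ for some $v$
with $|v|_0\le s$. Together with~\eqref{eq:XJ} this proves~\eqref{eq:sandwich}.

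Consider the ellipsoid that corresponds to $T\in\mathcal A_N$. It is nonempty and
invariant under translations by $\ker Q_T$. So $(\ell,x)$ is unbounded on it unless
$Q_T^+Q_T\ell=\ell$. If $Q_T^+Q_T\ell=\ell$, then by the Cauchy--Schwarz inequality the
extreme values of $(\ell,x)$ on it are
$(\ell,\hat x_T)\pm\beta_T^{1/2}(Q_T^+\ell,\ell)^{1/2}$. Since $\mathcal A_N$ is finite,
\eqref{eq:finite} holds if and only if $(\ell,x)$ is bounded on $\hat\X_N$, and then $e_-$
and $e_+$ are its extreme values. The number $\hat\sigma_\gamma(\ell,N)$ is half the
oscillation of $(\ell,x)$ on $\X_N(\gamma)$. Hence the remaining assertions follow
from~\eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:zhuk}]
By Lemma~\ref{l:reduce}, passing to a record does not change a cost at $v=0$. Hence
$\hat J_N(x,0)=J_N(x,0)$. The latter is the least energy of a fault-free trajectory ending
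at $x$, which equals $(Q_Nx,x)-2(r_N,x)+\alpha_N$ by~\cite[Lemma~1]{zhuk10}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:worst}]
Scaling does not change the support of $v$. So the set $\X_N(1+\eps)$ for the measurements
$y$ is $\sqrt{1+\eps}$ times the set $\X_N(1)$ for the measurements $y/\sqrt{1+\eps}$.
Thus $\hat\sigma_{1+\eps}(\ell,N)\le\sqrt{1+\eps}\,\sigma^*(\ell,N)$, and
Theorem~\ref{t:main} applies.

By~\eqref{eq:proj}, $(Q_Tx,x)$ is the minimum of $J^0_{[0,N]}(0,x,v)$ over
$\supp v\subset T$. Let $x,x'\in\X_N(1)$. The difference of the two corresponding
solutions has zero measurements, energy at most $4$ and at most $2s$ faults. So
$(Q_T(x-x'),x-x')\le4$ for some $T$ with $|T|\le2s$, and therefore
$|(\ell,x-x')|\le2(Q_T^+\ell,\ell)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bits}(a)]
Put $\tau_k=\delta/((k+1)(k+2))$, so that $\sum_k\tau_k=\delta$. At step $k$ we first round
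the entries of $R_k^{1/2}y_k$ to multiples of $\tau_k/(2n+p)$, and we use and store this
vector in place of $y_k$. If (A) produces an open record on $I$, we round its constant
term up to a multiple of $\tau_k$. We also write $(\bar\xi,\bar\eta)$ in a basis, fixed by
the model and by $I$, in which $J_I^0(\cdot,\cdot,0)$ is the sum of the squares of some of
the coordinates. We round these coordinates to multiples of $\tau_k/(2n+p)$ and replace
the others by zero.

The last operation shifts $(\bar\xi,\bar\eta)$ by the endpoints of a trajectory $X$ with
$\|\mathbb A_IX\|\le\tau_k$. Adding $\mathbb A_IX$ to the data on $I$ shifts the true cost
by the same endpoints, and does not affect the other intervals. We may therefore
regard this rounding, like the rounding of $y_k$, as a change of the data. The induction in
Lemma~\ref{l:open} then shows the following. After step $N$ there is a vector $\tilde b$
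with $\|\tilde b-b_{[0,N]}\|\le2\delta$ such that every stored cost, on an interval $I$,
is the sum of a constant $\rho_I\in[0,\sum_{k\in I}\tau_k]$ and of a cost which has
accuracy $2\theta$ with respect to $J_I[\tilde b_I]$ and equals it at $v=0$.

By~\eqref{eq:proj}, replacing $b_{[0,N]}$ by $\tilde b$ changes $(J_N+1)^{1/2}$ by at most
$2\delta$. So it changes $J_N+1$ by a factor between $e^{-4\delta}$ and $e^{4\delta}$. Also
$\sum_I\rho_I\le\delta$. Since $2\theta+5\delta\le\eps/5$, the
inequality~\eqref{eq:ratio} remains true, and with it
\eqref{eq:sandwich}--\eqref{eq:err}.

A solution of energy at most $1$ has energy at most $(1+2\delta)^2$ with respect to
$\tilde b$. On a closed interval $I$ that contains none of its faults, this energy exceeds
$\delta-\rho_I$. So there are at most $s+2/\delta$ closed intervals. Finally, the value of
a record at $(0,0,0)$ is at most $\|\tilde b\|^2+\delta$, and this bounds both its constant
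term and $J_I^0(\bar\xi,\bar\eta,0)$. Hence each stored number takes $O(\log\Gamma)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bits}(b)]
We use the first system of Section~\ref{s:ex}, with $\ell=(0,0,1,0)$, and the
measurements~\eqref{eq:data} with
$$
\nu=\Bigl\lfloor\frac1{8\eps^2}\Bigr\rfloor,\qquad h=\frac{2\eps}{\sqrt s},\qquad
u=h+\Bigl(\frac1s-(\nu-1)h^2\Bigr)^{1/2}.
$$
Then $\nu\ge\max\{1,1/(16\eps^2)\}$, $s\nu h^2\le1/2$ and $suh\ge\sqrt2\,\eps$. We
consider only sets $W$ that have exactly $\nu$ elements in each phase. The solution with
hidden faults has energy at most $1/2$. So the measurements are admissible, and the value
$x^{(3)}=0$ occurs in $\X_N(1)$. Also $\|b_{[0,N-1]}\|^2=s\nu h^2\le1$. By the choice of
$u$, the energy~\eqref{eq:visible} of the solution with visible faults equals
\begin{equation}\label{eq:miss}
1+2uh\,\#\{j:k_j\notin W\}.
\end{equation}

Now take any solution with at most $s$ faults and energy at most $2$. All its noise entries
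of weight $\Lambda$ are $o(1)$ as $\Lambda\to\infty$. Here and below $s,L,\eps$ are fixed,
and $o(1)$ is uniform in the solution, in $W$ and in the times $k_j$. From $y_N$ we get
$x_k^{(4)}=u+o(1)$ for all $k$. The measurements at the ends of the phases then show that
the entries of $v$ in each phase add up to $u+o(1)$. So, for large $\Lambda$, each of the
$s$ phases contains exactly one fault, and its size is $u+o(1)$. Let these faults occur at
the times $jL+i_j'$. The first entry of $y_N$ gives $\sum_ji_j'L^j=\sum_ji_jL^j+o(1)$. Both
sums are integers written in base $L$, so $i_j'=i_j$ for all $j$. Consequently
$x_N^{(3)}=au+o(1)$, where $a\in\{0,\dots,s\}$ is the number of visible faults. If $a=s$,
the energy is at least~\eqref{eq:miss} minus $o(1)$.

Let $W$ and $W'$ differ in at least $s/2$ phases. Choose $k_j\in W$ in each phase, with
$k_j\notin W'$ whenever the two sets differ in that phase. For the measurements built from
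$W$, the energy~\eqref{eq:miss} is $1$. So $x^{(3)}=su$ occurs in $\X_N(1)$, while
$\hat\sigma_{1+\eps}\le su/2+o(1)$. Thus~\eqref{eq:task} forces
$$
e\ge su/2-o(1).
$$
For the measurements built from $W'$, the energy~\eqref{eq:miss} is at least
$1+\sqrt2\,\eps$. So $a=s$ is impossible at the level $1+\eps$, and
$\hat\sigma_{1+\eps}\le(s-1)u/2+o(1)$. Since $x^{(3)}=0$ occurs in $\X_N(1)$,
\eqref{eq:task} forces
$$
e\le(s-1)u/2+o(1).
$$
Fix $\Lambda$ so large that these two requirements are incompatible. The measurement $y_N$
is the same in both cases. Hence $W$ and $W'$ must lead to different memory states after
step $N-1$.

There are $A^s$ sets $W$, where $A=\binom L\nu\ge(L/\nu)^\nu$. At most $2^sA^{s/2}$ of them
differ from a given one in fewer than $s/2$ phases. A greedy choice therefore gives at
least
$$
(A/4)^{s/2}\ge\Bigl(\frac L{4\nu}\Bigr)^{\nu s/2}\ge(2\eps^2L)^{s/(32\eps^2)}
$$
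sets with pairwise different memory states. Taking the logarithm completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bank}]
In this proof $z=(x,t)\in\mathbb R^{n+1}$. Consider the quadratic form
$$
V_N(z,v)=J_{[0,N]}[tb_{[0,N]}](0,x,v)=\|\mathbb Mz-\mathbb Wv\|^2 .
$$
The second expression comes from~\eqref{eq:proj}, with $\mathbb W=\Pi\mathbb U_{[0,N]}$.
Since $\mathbb U_{[0,N]}$ is block diagonal, $\|\mathbb W\|\le1$. With $V_{-1}=0$ we have
\begin{equation}\label{eq:bellman}
V_N(x,t,v,v_N)=\min_\zeta\{V_{N-1}(\zeta,t,v)+J_{[N,N]}[tb_N](\zeta,x,v_N)\}.
\end{equation}
Let $\mathbb W_i$ be the column with index $i$, and let $\mathbb W_T$ consist of the
columns with indices in $T$. Let $\rho_T(z)$ be the component of $\mathbb Mz$ orthogonal to
the range of $\mathbb W_T$. Then
$$
V_{N,T}(z):=\min_{\supp v\subset T}V_N(z,v)=\|\rho_T(z)\|^2 .
$$

Call an index $i$ \emph{essential for $T$} if
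$$
(\mathbb W_i,\rho_T(z))^2>\frac\eps{2\kappa s}V_{N,T}(z)\quad\text{for some }z .
$$
Let $P$ be the orthogonal projector onto the range of the linear map $\rho_T$. An essential
index has $\|P\mathbb W_i\|^2>\eps/(2\kappa s)$, whereas
$\sum_i\|P\mathbb W_i\|^2=\operatorname{tr}(P\mathbb W\mathbb W^\top)\le n+1$. So at most
$B$ indices are essential for $T$.

Suppose that $T'\subset T$, $|T|\le s$, and no element of $T\setminus T'$ is essential for
$T'$. By~\eqref{eq:kappa}, $\mathbb W_T^\top\mathbb W_T\ge\kappa^{-1}E$. The vector
$c=\mathbb W_T^\top\rho_{T'}(z)$ vanishes on $T'$. Therefore
\begin{equation}\label{eq:drop}
V_{N,T'}(z)-V_{N,T}(z)=((\mathbb W_T^\top\mathbb W_T)^{-1}c,c)\le\kappa\|c\|^2
\le\frac{\eps|T\setminus T'|}{2s}V_{N,T'}(z).
\end{equation}

The filter maintains a set $Z_N$ of indices, with $Z_{-1}=\emptyset$, and the matrix of the
restriction of $V_N$ to $\supp v\subset Z_N$. At step $N$ it adds the $d$ new indices to
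$Z_{N-1}$, obtaining a set $Z$, and computes the restriction of $V_N$ to
$\supp v\subset Z$ from~\eqref{eq:bellman}. It then forms the smallest family
$\mathcal T_N$ with the following two properties: $\emptyset\in\mathcal T_N$; and if
$T\in\mathcal T_N$, $|T|<s$ and $i\in Z$ is essential for $T$, then
$T\cup\{i\}\in\mathcal T_N$. It takes for $Z_N$ the union of this family and returns
$$
\hat\X_N=\bigcup_{T\in\mathcal T_N}\{x:V_{N,T}(x,1)\le1+\eps\}.
$$

The family has at most $B^j$ members of size $j$, and so at most $2B^s$ members in all.
Each nonempty member is obtained from a smaller one by adding one index, so
$|Z_N|\le2B^s$. Both $V_{N,T}$ and $(\mathbb W_i,\rho_T(\cdot))$ are Schur complements in
the computed matrix. Testing whether $i$ is essential means testing a matrix of order $n+1$
for positive semidefiniteness. The bounds on memory and time follow, and clearly
$\hat\X_N\subset\X_N(1+\eps)$.

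For the other inclusion we claim that, for every set $T$ of at most $s$ indices in $[0,N]$,
there is $T'\in\mathcal T_N$ with $T'\subset T$ and
\begin{equation}\label{eq:claim}
V_{N,T}\ge\Bigl(1-\frac{\eps|T\setminus T'|}{2s}\Bigr)V_{N,T'} .
\end{equation}
This is trivial for $N=-1$, with $\mathcal T_{-1}=\{\emptyset\}$. For the induction step
write $T=T_-\cup T_0$, where $T_0$ consists of the indices of time $N$. Let
$T_-'\in\mathcal T_{N-1}$ be the set given by the claim for $T_-$, and put
$T''=T_-'\cup T_0\subset Z$. The last term in~\eqref{eq:bellman} is nonnegative, so
$$
V_{N,T}\ge\Bigl(1-\frac{\eps|T\setminus T''|}{2s}\Bigr)V_{N,T''}.
$$
Let $T'$ be a maximal member of $\mathcal T_N$ contained in $T''$. No element of
$T''\setminus T'$ is essential for $T'$, so~\eqref{eq:drop} applies to $T'\subset T''$.
Multiplying the two estimates and using $(1-a)(1-a')\ge1-a-a'$ for $a,a'\ge0$, we
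get~\eqref{eq:claim}.

If $x\in\X_N(1)$, then $V_{N,T}(x,1)\le1$ for some $T$ with $|T|\le s$.
By~\eqref{eq:claim}, $V_{N,T'}(x,1)\le(1-\eps/2)^{-1}\le1+\eps$. Hence $x\in\hat\X_N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:lti}]
By the Weierstrass theorem on regular pencils (see~\cite{dai}), constant invertible
transformations of the states and of the equations give $F=\diag(E,K)$ and $C=\diag(A,E)$,
where $K$ is nilpotent. Split $x_k=(x_k',x_k'')$ and $H=[H'\ H'']$ accordingly. Let
$|v|_0\le s$, and let $X$ be a trajectory with $x_N=0$ that attains
$J^0_{[0,N]}(0,0,v)=:a^2$, where $a\ge0$. Below, the constants in $O(\cdot)$ may depend on
the system and on $s$, but not on $N$, $k$ or $v$. Putting $x_k=0$ for $k<0$, we have
$$
\omega_k:=Fx_k-Cx_{k-1}=O(a),\qquad Hx_k+Dv_k=O(a),\qquad 0\le k\le N .
$$
Since $x''_{k-1}=Kx''_k-\omega''_k$, $x_N''=0$ and $K$ is nilpotent, we get $x_k''=O(a)$.
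So $z_k=H'x_k'$ satisfies $z_k+Dv_k=O(a)$.

Let $\lambda^r+c_1\lambda^{r-1}+\dots+c_r$ be the characteristic polynomial of $A$. From
$x_k'=Ax'_{k-1}+\omega_k'$ and the Cayley--Hamilton theorem we obtain
$$
z_k+c_1z_{k-1}+\dots+c_rz_{k-r}=O(a).
$$
Thus $\|z_k\|\le O(a)+O(\max_{j<k}\|z_j\|)$ for every $k$, and $z_k=O(a)$ whenever $v_k=0$.
There are at most $s$ times with $v_k\ne0$, so induction over these times gives $z_k=O(a)$
for all $k$. As $D$ is injective, $v_k=O(a)$ for all $k$. Since at most $s$ of the $v_k$ are
nonzero, $\|v\|=O(a)$. This is~\eqref{eq:kappa}.
\end{proof}

\end{document}
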